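\documentclass[a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}

\begin{center}
\textbf{\LARGE Necessary and sufficient conditions for a minimum up to the second order in analytic variational problems with arbitrary interior degenerations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} We study an extremal of the vector problem of the classical calculus of variations along which the Weierstrass and Legendre conditions hold but may degenerate. Let $D(\e)$ be the largest decrease of the functional produced by variations of amplitude at most $\e$. Throughout, the derivatives of the variations are bounded by an arbitrary fixed number. For an analytic integrand and a piecewise analytic extremal without degeneration at its two ends, we estimate $D(\e)+\e^2$ from both sides by means of a finite-dimensional minimax, computed at each instant separately. Nothing is assumed about the interior degenerations. This gives a necessary and sufficient condition for $D(\e)=O(\e^2)$. It also shows that $D(\e)+\e^2$ has, up to a logarithm, a rational order, which is computable for rational polynomial data. For $C^\infty$ data the two-sided estimate holds with an arbitrarily small loss in the exponent. It extends to analytic optimal control problems with free ends.

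We also prove two converses of the equality type conditions. For $C^3$ data, one matrix equality is necessary and sufficient for every interior subarc to become a minimum after a $C^1$ potential, vanishing with its gradient on the extremal, is added to the integrand. For analytic data with a balanced Weierstrass function we find, outside finitely many instants, the corresponding criterion for a quadratic potential.

\medskip
\noindent\textbf{Keywords:} calculus of variations, strong (weak) local minimum, degeneration of the Weierstrass condition, equality type condition, singular control

\section{Introduction and Problem Statement}

The subject of this paper is the problem
\begin{equation}\label{J}
J(x(\cdot))=\int_{t_0}^{t_1}L(t,x(t),\dot x(t))\,dt\to\min ,
\end{equation}
\begin{equation}\label{ends}
x(t_0)=x_0,\qquad x(t_1)=x_1 ,
\end{equation}
in the class of piecewise smooth functions $x:I=[t_0,t_1]\to\R^n$. The integrand $L$ is of class $C^2$. No convexity or growth is assumed. Let $\bar x$ be an admissible extremal, that is,
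\begin{equation}\label{euler}
\bar L_{\dot x}(t)=\mathrm{const}+\int_{t_0}^t\bar L_x(s)\,ds .
\end{equation}
The bar denotes evaluation at $(t,\bar x(t),\dot{\bar x}(t))$, with the right-hand derivative at angular points. Put
\begin{equation}\label{EB}
\begin{split}
E(t,\xi)&=L(t,\bar x(t),\dot{\bar x}(t)+\xi)-\bar L(t)-\bar L_{\dot x}^T(t)\xi ,\\
B(t,\xi)&=L_x(t,\bar x(t),\dot{\bar x}(t)+\xi)-\bar L_x(t).
\end{split}
\end{equation}
Fix $R>0$ and let $U=\{\xi\in\R^n:|\xi|\le R\}$. We always assume the Weierstrass condition
\begin{equation}\label{W}
E(t,\xi)\ge0,\qquad (t,\xi)\in I\times U .
\end{equation}

A \emph{variation} is a piecewise smooth function $y$ with $y(t_0)=y(t_1)=0$ and $|\dot y|\le R$. Its uniform norm is denoted by $\|y\|$. Set
\begin{equation}\label{D}
D(\e)=\sup\{J(\bar x)-J(\bar x+y):\ y\text{ is a variation},\ \|y\|\le\e\}.
\end{equation}
We call $\bar x$ an \emph{$R$-minimum} if $D(\e)=0$ for some $\e>0$. A strong local minimum is an $R$-minimum for every $R$, and a weak local minimum is the same as an $R$-minimum for some $R$. We call $\bar x$ a \emph{minimum up to the second order} if $D(\e)=O(\e^2)$. Equivalently, it is an $R$-minimum of $J(x)+K\|x-\bar x\|^2$ for some $K$. When these terms are applied to a subarc, the ends of the subarc are kept fixed.

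The Weierstrass condition degenerates at $t$ if the set
\[
Z(t)=\{\xi\in U:\ E(t,\xi)=0\}
\]
contains a nonzero vector. The Legendre condition degenerates at $t$ if $\bar L_{\dot x\dot x}(t)$ is singular. A smooth extremal without degenerations is automatically a minimum up to the second order, and its study continues with the Jacobi condition. With degenerations, $D(\e)$ can be much larger than $\e^2$, whatever $L_{xx}$ may be. There is thus a layer of necessary conditions which come after those of Euler and Weierstrass and before those of Jacobi and Kelley \cite{Kelley}.

Mardanov, Melikov and Malik \cite{MMM} found conditions of this layer by comparing two-link variations placed on the right and on the left of a point. At an interior point $\theta$, under suitable smoothness, they proved the equality type conditions
\begin{equation}\label{m1}
\eta^T[\lambda B(\theta,\eta)+(1-\lambda)B(\theta,\eta')]=0\quad\text{if }\ \eta\in Z(\theta),\ \ \eta'=\tfrac{\lambda}{\lambda-1}\eta\in Z(\theta),\ \ 0<\lambda<1,
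\end{equation}
\begin{equation}\label{m2}
\eta^T[B(\theta,\eta)-\bar L_{x\dot x}(\theta)\eta]=0\quad\text{if }\ \eta\in Z(\theta),\ \ \eta^T\bar L_{\dot x\dot x}(\theta)\eta=0 .
\end{equation}
These are related to Goh's condition \cite{Goh} and to its later forms in the theory of singular controls \cite{GK,AG}. Ioffe \cite{Ioffe} gave a second order necessary condition for a strong minimum which involves controls far from the reference one. Sufficient conditions, in some cases matching the necessary ones, are known for particular types of degeneration: broken extremals \cite{MO}, Pontryagin minima in problems linear in the control \cite{Dm}, and singular arcs satisfying rank assumptions and the strengthened generalized Legendre condition \cite{CS}. We know of no earlier description of the whole layer for vector problems with unrestricted degenerations.

Our description uses the quantities
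\begin{equation}\label{G}
G(t,\e,q,P)=\max_{\xi\in U}\big\{\e|B(t,\xi)-P\xi|+\e q^T\xi-E(t,\xi)\big\},
\end{equation}
\begin{equation}\label{mu}
\Gamma(t,\e,M)=\min_{|q|\le M,\ |P|\le M}G(t,\e,q,P),\qquad
\mu_{I'}(\e)=\inf_{M\ge1}\Big\{M\e^2+\int_{I'}\Gamma(t,\e,M)\,dt\Big\}.
\end{equation}
Here and below $q\in\R^n$, $P$ is a \emph{symmetric} $n\times n$ matrix with Euclidean norm $|P|$, and $I'\subset I$ is a closed interval. The minimum defining $\Gamma$ is a finite-dimensional convex problem.

The main result (Theorems 4.1 and 4.2) concerns an analytic $L$ and a piecewise analytic $\bar x$ with no degeneration at $t_0$ and $t_1$. It states that
\begin{equation}\label{main}
C^{-1}\mu_I(\kappa\e)\le D(\e)+\e^2\le C\mu_I(\e)\qquad\text{for small }\e>0,
\end{equation}
where $\kappa>0$ depends only on $n$. In particular, such an extremal is a minimum up to the second order if and only if, for some $K$,
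\begin{equation}\label{crit}
\int_I\Gamma(t,\e,K)\,dt\le K\e^2\qquad\text{for small }\e>0 .
\end{equation}
The sets $Z(t)$ may be infinite, singular, one-sided, or nontrivial only at isolated instants. The function $E$ may vanish on them to any order.

The upper estimate uses quadratic auxiliary functions. This device goes back to Legendre and Krotov \cite{Krotov}, and was applied to degenerate problems in \cite{MMM2}. We allow the quadratic function to depend on $\e$. The main point is the lower estimate, which shows that nothing essential is then lost. It starts from the familiar fact that a value function satisfies a Hamilton--Jacobi inequality (cf.\ \cite{Vinter}), and extracts $q$ and $P$ from the value function by averaging.

Section 2 contains the increment formula and the two basic estimates. Section 3 treats conditions at a point and proves their completeness at the first order. Section 4 contains the main result, the criterion for a quadratic potential, and an analogue for singular controls, a direction proposed at the end of \cite{MMM}. Examples and the limits of the results are discussed in Section 5. The letters $c,C$ denote positive constants independent of $\e$.

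\section{Increment formula and estimates of the functional}

\head{Proposition 2.1.} For every variation with $\|y\|\le1$,
\begin{equation}\label{inc}
J(\bar x+y)-J(\bar x)=\int_I\big[E(t,\dot y)+B^T(t,\dot y)y+r(t)\big]dt,\qquad |r(t)|\le C|y(t)|^2 .
\end{equation}

\head{Proof.} Expand $L(t,\bar x+y,\dot{\bar x}+\dot y)$ in its second argument, and subtract $\bar L_x^Ty+\bar L_{\dot x}^T\dot y$. The integral of this expression is zero by \eqref{euler}. \hfill$\square$

\medskip
We estimate the principal part of \eqref{inc} in a setting which also covers control systems. Let $U$ be a compact subset of a Euclidean space. Let $E(t,u)\ge0$, $B(t,u)\in\R^n$ and $g(t,y,u)\in\R^n$ be given for $t\in I'$, $|y|\le1$, $u\in U$, and put $v(t,u)=g(t,0,u)$. We make two assumptions.

(A1) The interval $I'$ splits into finitely many intervals, on the closure of each of which $E,B,g,g_y$ have jointly continuous extensions. Moreover $|g_y|\le\Lambda$.

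(A2) For every $t$ there is $\bar u(t)\in U$ at which $E$, $B$ and $v$ vanish.

\noindent In this setting
\[
G(t,\e,q,P)=\max_{u\in U}\{\e|B(t,u)-Pv(t,u)|+\e q^Tv(t,u)-E(t,u)\},
\]
and $\Gamma$, $\mu_{I'}$ are defined by \eqref{mu}. By (A2), $G\ge0$. Problem \eqref{J}, \eqref{ends} corresponds to $u=\xi$, $g=v=\xi$, $\Lambda=0$, $\bar u=0$.

The \emph{gain} of a solution of $\dot y=g(t,y,u(t))$ on $[\sigma,\tau]\subset I'$ is the number
\[
-\int_\sigma^\tau\big[E(t,u(t))+B^T(t,u(t))y(t)\big]dt .
\]
For $0<\e\le1$ let $d_{I'}(\e)$ be the supremum of the gains over all $[\sigma,\tau]\subset I'$, all piecewise constant controls, and all solutions with $|y|<\e$. No boundary conditions are imposed, and $0\le d_{I'}(\e)<\infty$. For functions $q(t),P(t)$ of bounded variation on $I'$ write
\[
[q,P]=\sup|q|+\sup|P|+\Var q+\Var P .
\]

\head{Proposition 2.2.} There are constants $\kappa\in(0,1)$ and $C_n$, depending only on $n$, with the following property. Put $C_0=C_n(1+\Lambda|I'|)$ and $d=d_{I'}(\e)$. Then there exist functions $q(t),P(t)$ such that
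\begin{equation}\label{low}
[q,P]\le C_0\,d\,\e^{-2},\qquad \int_{I'}G(t,\kappa\e,q(t),P(t))\,dt\le C_0\,d .
\end{equation}
Consequently,
\begin{equation}\label{mud}
\mu_{I'}(\kappa\e)\le\e^2+2C_0\,d_{I'}(\e).
\end{equation}

\head{Proof.} For $t\in I'$ and $|z|<1$ let $W(t,z)$ be the supremum of the gains of those solutions in the definition of $d$ which start from $y(t)=\e z$. Stopping at once is allowed, so $0\le W\le d$. A solution which stays in the open ball still does so after a small change of its initial data. Hence $W$ is lower semicontinuous, and in particular measurable.

Fix $u\in U$. Let $y(s)=\e z(s)$ be the solution with this constant control and $z(t)=z$. By concatenation, for small $h>0$,
\[
W(t+h,z(t+h))-W(t,z)\le\int_t^{t+h}\big[E(s,u)+\e B^T(s,u)z(s)\big]ds .
\]
Integrate this against a nonnegative test function of $(t,z)$. Transfer the shift to the test function by the change of variables $(t,z)\mapsto(t+h,z(t+h))$, divide by $h$, and let $h\to0$. We obtain, in the sense of distributions,
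\[
W_t+\e^{-1}\big[\operatorname{div}_z(gW)-W\operatorname{div}_zg\big]\le E+\e B^Tz,\qquad g=g(t,\e z,u).
\]

For a smooth function $\varphi$ with compact support in the open unit ball put $w_\varphi(t)=\int W(t,z)\varphi(z)\,dz$. We use the same notation for vector and matrix functions $\varphi$. Since $|g-v|\le\Lambda\e$ and $|\operatorname{div}_zg|\le n\Lambda\e$, for scalar $\varphi\ge0$ we get
\begin{equation}\label{test}
\frac{d}{dt}w_\varphi\le E\int\varphi\,dz+\e B^T\!\int z\varphi\,dz+\e^{-1}v^Tw_{\nabla\varphi}+c_\varphi\Lambda d,
\qquad c_\varphi=\int(|\nabla\varphi|+n|\varphi|)\,dz .
\end{equation}
The right side is bounded. So, after a change on a null set, $w_\varphi$ has bounded variation, and the singular part of its derivative is nonpositive. Its pointwise derivative $w'_\varphi$ satisfies \eqref{test} almost everywhere. By separability of $U$ and continuity in $u$, the exceptional set can be taken independent of $u$.

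We may therefore substitute $u=\bar u(t)$, which gives $w'_\varphi\le c_\varphi\Lambda d$. Thus $w_\varphi(t)-c_\varphi\Lambda d\,t$ is nonincreasing, while $0\le w_\varphi\le d\int\varphi\,dz$. It follows that
\begin{equation}\label{bv}
\sup|w_\varphi|+\Var w_\varphi\le C_\varphi(1+\Lambda|I'|)\,d ,
\end{equation}
where $C_\varphi$ depends only on $\varphi$. Every test function is a difference of two nonnegative ones, so \eqref{bv} holds for all $\varphi$.

Fix even nonnegative test functions $\rho,\chi$ with integral $1$, such that $\chi>0$ on the support of $\rho$. Choose $\kappa\in(0,1)$ with $\kappa|\nabla\rho|\le\chi$. For a unit vector $e$ the function $\varphi=\chi+\kappa e^T\nabla\rho$ satisfies
\[
\varphi\ge0,\qquad\int\varphi\,dz=1,\qquad\int z\varphi\,dz=-\kappa e .
\]
Define
\[
q(t)=-\kappa^{-1}\e^{-2}w_{\nabla\chi}(t),\qquad P(t)=\e^{-2}w_{\nabla^2\rho}(t).
\]
The matrix $P$ is symmetric because $\nabla^2\rho$ is, and $w_{\nabla\varphi}=\kappa\e^2(Pe-q)$. Hence \eqref{test} yields
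\[
\kappa\e\,e^T(B-Pv)+\kappa\e\,q^Tv-E\le|w'_\chi|+\kappa|w'_{\nabla\rho}|+C\Lambda d ,
\]
with $C$ depending only on $n$. For almost every $t$ this holds for all $u$ and for a countable dense set of $e$. The supremum of the left side is $G(t,\kappa\e,q(t),P(t))$. Integrating and using \eqref{bv}, we obtain \eqref{low}. Finally, \eqref{mud} follows on taking $M=1+C_0d\e^{-2}$ in \eqref{mu}. \hfill$\square$

\head{Proposition 2.3.} Let $q(t),P(t)$ have bounded variation. The gain of every solution with a measurable control and with $|y|\le\e\le1$ is at most
\begin{equation}\label{up}
\int_{I'}G(t,\e,q(t),P(t))\,dt+(2+\Lambda|I'|)\,[q,P]\,\e^2 .
\end{equation}

\head{Proof.} Along the solution,
\[
-E-B^Ty\le-E+\e|B-Pv|-y^TPv\le G-(\e q+Py)^Tv .
\]
Replacing $v$ by $\dot y$ changes the last term by at most $\Lambda[q,P]\e^2$. Since $P$ is symmetric, $y^TP\dot y=\frac12\operatorname{tr}\big(P\frac{d}{dt}(yy^T)\big)$. Integration by parts in the Stieltjes sense therefore gives
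\[
\Big|\int_\sigma^\tau(\e q+Py)^T\dot y\,dt\Big|\le2[q,P]\e^2 .
\]
It remains to use $G\ge0$. \hfill$\square$

\medskip
We return to problem \eqref{J}, \eqref{ends}.

\head{Proposition 2.4.} Let $I'\subset(t_0,t_1)$. Then, for small $\e$,
\begin{equation}\label{muD}
\mu_{I'}(\kappa\e)\le C\big(D(\e)+\e^2\big).
\end{equation}
In particular, if $D(\e)=O(\e^2)$, then for some $K$ and all small $\e$
\begin{equation}\label{nec}
\int_{I'}\Gamma(t,\e,K)\,dt\le K\e^2 .
\end{equation}

\head{Proof.} We have $E(t,\xi)\le C|\xi|^2$ and $|B(t,\xi)|\le C|\xi|$ on $I\times U$. Take a path from the definition of $d_{I'}(\e)$ and join its ends linearly to $(t_0,0)$ and $(t_1,0)$. The new slopes are $O(\e)$. So we obtain a variation, and the new parts contribute $O(\e^2)$ to \eqref{inc}. Thus $d_{I'}(\e)\le D(\e)+C\e^2$, and \eqref{muD} follows from \eqref{mud}. Since $\Gamma$ is nonnegative and nonincreasing in $M$, the relation $\mu_{I'}(\e)=O(\e^2)$ is equivalent to \eqref{nec}. \hfill$\square$

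\section{Conditions of equality type at a point and their completeness}

We first extract from \eqref{nec} a condition at a single instant.

\head{Theorem 3.1.} Let $L\in C^3$, and let $\bar x$ be of class $C^3$ near $\theta\in(t_0,t_1)$. Suppose that $\bar x$ is a minimum up to the second order, for example an $R$-minimum. Then there are a vector $q$ and a symmetric matrix $P$ such that
\begin{equation}\label{p1}
|B(\theta,\xi)-P\xi|+q^T\xi\le0\qquad\text{for all }\xi\in Z(\theta),
\end{equation}
\begin{equation}\label{p2}
\bar L_{x\dot x}(\theta)\eta=P\eta,\quad q^T\eta=0\qquad\text{for all }\eta\in\ker\bar L_{\dot x\dot x}(\theta).
\end{equation}
Here $\bar L_{x\dot x}(\theta)=B_\xi(\theta,0)$.

\head{Proof.} Fix $a\in(0,1)$. By \eqref{nec} there are $t_\e\in[\theta,\theta+a\sqrt\e]$ and $q_\e,P_\e$ of norm at most $K$ such that
\begin{equation}\label{win}
|B(t_\e,\xi)-P_\e\xi|+q_\e^T\xi\le\e^{-1}E(t_\e,\xi)+Ka^{-1}\sqrt\e,\qquad\xi\in U .
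\end{equation}
The function $E$ is nonnegative and of class $C^2$ near $t=\theta$. Therefore
\begin{equation}\label{quad}
E(t,\xi)\le C(t-\theta)^2\qquad\text{for }\xi\in Z(\theta).
\end{equation}
For such $\xi$ the right side of \eqref{win} is at most $Ca^2+o(1)$.

Now let $\eta$ be a unit vector in $\ker\bar L_{\dot x\dot x}(\theta)$, and put $h=a^{-2}\sqrt\e$. Expand $E(t,h\eta)$ in $h$. The quadratic coefficient is a nonnegative $C^1$ function of $t$ vanishing at $\theta$, so it is $o(|t-\theta|)$. The cubic coefficient is continuous, and it vanishes at $\theta$ by \eqref{W}. Hence $E(t_\e,h\eta)=o(\e^{3/2})$. Substituting $\xi=h\eta$ in \eqref{win} and dividing by $h$, we find
\[
|\bar L_{x\dot x}(\theta)\eta-P_\e\eta|+q_\e^T\eta\le Ka+o(1).
\]
Pass to a limit point of $(q_\e,P_\e)$, first as $\e\to0$ and then as $a\to0$. This gives \eqref{p1}. Using both $\eta$ and $-\eta$, we also get \eqref{p2}. \hfill$\square$

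\medskip
Let $Z_0(t)$ be the set of those $\xi\in Z(t)$ for which $-\xi$ is a nonnegative linear combination of elements of $Z(t)$. These are the velocities that occur in closed polygonal paths with all velocities in $Z(t)$. By \eqref{p1}, $q^T\xi\le0$ on $Z(\theta)$, and so $q^T\xi=0$ on $Z_0(\theta)$. Thus the following condition holds at $t=\theta$:
\begin{equation}\label{eq}
\text{there is a symmetric matrix $P$ such that }B(t,\xi)=P\xi\text{ for all }\xi\in Z_0(t).
\end{equation}

\head{Remark 3.1.} Under the smoothness assumptions of Theorem 3.1, which are stronger than those of \cite{MMM}, conditions \eqref{p1} and \eqref{p2} contain \eqref{m1} and \eqref{m2}. In fact the vectors in square brackets vanish.

\medskip
We call $\omega(|x-\bar x(t)|)$ a \emph{flat potential} if $\omega\in C^1[0,\infty)$ and $\omega(0)=\omega'(0)=0$. Adding it to $L$ produces a $C^1$ integrand with the same $\bar L_x$, $\bar L_{\dot x}$, $E$ and $B$.

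\head{Theorem 3.2.} Let $L\in C^3$ and $\bar x\in C^3(I)$. The following statements are equivalent:

(i) condition \eqref{eq} holds at every $t\in(t_0,t_1)$;

(ii) for every $I'\subset(t_0,t_1)$, the subarc $\bar x|_{I'}$ becomes an $R$-minimum after a suitable flat potential is added to $L$.

\noindent If \eqref{eq} holds at every $t\in I$, one may also take $I'=I$ in (ii).

\head{Proof.} Assume (ii). Fix $\theta\in(t_0,t_1)$, a subarc containing $\theta$ in its interior, and $a\in(0,1)$. Put $I_\e=[\theta,\theta+a\sqrt\e]$. Take a path from the definition of $d_{I_\e}(\e)$, and join each of its ends linearly to zero in time $a^{-2}\sqrt\e$. The new slopes are at most $a^2\sqrt\e$. So the new parts contribute at most $Ca^2\e^{3/2}+O(\e^2)$ to the integral of $E+B^Ty$. The potential and the remainder in \eqref{inc} contribute $o(\e^{3/2})$. Hence $d_{I_\e}(\e)\le Ca^2\e^{3/2}$ for small $\e$, with $C$ independent of $a$.

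Here $\Lambda=0$, so the constant in Proposition 2.2 does not depend on the interval. We obtain $t_\e\in I_\e$ and $q_\e,P_\e$ with $G(t_\e,\kappa\e,q_\e,P_\e)\le Ca\e$. Let $\xi_1,\dots,\xi_k\in Z(\theta)$ and $\lambda_i>0$ satisfy $\sum\lambda_i=1$ and $\sum\lambda_i\xi_i=0$. Averaging the expression in \eqref{G} over the $\xi_i$ and using \eqref{quad}, we get
\[
\sum\lambda_i|B(t_\e,\xi_i)-P_\e\xi_i|\le Ca .
\]
Let $\e\to0$ and then $a\to0$. The tuples $(P\xi_1,\dots,P\xi_k)$ form a linear subspace, which is closed. So some $P$ satisfies $B(\theta,\xi_i)=P\xi_i$ for all $i$. Every finite subset of $Z_0(\theta)$ is contained in a family of this kind. Thus every finite subsystem of the linear system in \eqref{eq} is solvable. As there are finitely many unknowns, the whole system is solvable. This proves (i).

Conversely, let \eqref{eq} hold at every point of a closed interval $I'\subset I$. We construct the potential in three steps.

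(a) Fix $\theta\in I'$. Call a continuous function $f:U\to[0,\infty)$ \emph{negligible} if for every $\delta>0$ there are $N\ge0$ and a locally Lipschitz function $S$, with $|S(y)|\le C|y|^2$, such that
\begin{equation}\label{negl}
|y|f(\dot y)\le\frac{d}{dt}S(y)+|y|\big(\delta+NE(\theta,\dot y)\big)
\end{equation}
almost everywhere along every Lipschitz path with $|\dot y|\le R$. The function $E(\theta,\cdot)$ is negligible, and so are sums and positive multiples of negligible functions. If $f_0$ is negligible and a continuous $f\ge0$ vanishes on the zero set of $f_0$, then $f$ is negligible. Indeed, $f\le\delta+N_\delta f_0$ by compactness.

Let $|e|=1$. We claim that if the negative part $(e^T\xi)_-$ is negligible, then so is the positive part $(e^T\xi)_+$. For $k\ge1$ put
\[
z=e^Ty,\qquad S(y)=z\max\{|y|,k|z|\}.
\]
Almost everywhere on the set where $|y|\ge k|z|$ we have $\frac{d}{dt}S\ge|y|\dot z-Rk^{-1}|y|$. Elsewhere $\frac{d}{dt}S=2k|z|\dot z$ and $|y|\le2k|z|\le2k|y|$. In both cases
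\[
|y|\,\dot z_+\le\frac{d}{dt}S+|y|\big(Rk^{-1}+2k\,\dot z_-\big).
\]
Since $k$ is arbitrary and $2k(e^T\xi)_-$ is negligible, the claim follows.

Let $Y\subset Z(\theta)$ be the zero set of a negligible function, starting with $Y=Z(\theta)$. Suppose that the convex cone generated by $Y$ is not the whole span of $Y$. Then there is a unit vector $e$ in this span with $e^T\xi\ge0$ on $Y$. The function $(e^T\xi)_-$ is negligible, and hence so is $(e^T\xi)_+$. Thus $Y\cap e^\perp$ is again the zero set of a negligible function, and its span is smaller. After at most $n$ steps the cone generated by $Y$ is a subspace, so that $Y\subset Z_0(\theta)$. Consequently $|B(\theta,\xi)-P\xi|$, with $P$ from \eqref{eq}, is negligible.

(b) Fix $\delta>0$, take $S,N$ from \eqref{negl} for this last function, and put $\Sigma(y)=\frac12y^TPy-S(y)$. For $t$ near $\theta$ we have $|B(t,\xi)-B(\theta,\xi)|\le\delta$ and $N|E(t,\xi)-E(\theta,\xi)|\le\delta$ on $U$. For these $t$,
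\[
B^T(t,\dot y)y\ge\frac{d}{dt}\Sigma(y)-|y|\big(3\delta+NE(t,\dot y)\big).
\]
Cover $I'$ by finitely many such neighbourhoods. Combine the inequalities by a smooth partition of unity in $t$, and integrate by parts. By \eqref{inc}, the increment $\Delta J$ produced by a variation on $I'$ satisfies
\[
\Delta J\ge(1-C_\delta\|y\|)\int E(t,\dot y)\,dt-(3\delta+C_\delta\|y\|)\int|y|\,dt .
\]
Hence there is a continuous nondecreasing function $\delta(\cdot)$ on $[0,\infty)$, with $\delta(0)=0$, such that $\Delta J\ge-\delta(\|y\|)\int|y|\,dt$ for small $\|y\|$.

(c) Since $|\dot y|\le R$ and $y$ vanishes at the ends, $\int|y|\,dt\ge\|y\|^2/R$. Put $b=2R|I'|$. At least half of $\int|y|\,dt$ then comes from the set where $b|y(t)|\ge\|y\|^2$. Therefore
\[
\Delta J\ge-2\int|y|\,\delta\big(\sqrt{b|y|}\big)dt\ge-\int\omega(|y|)\,dt,\qquad\omega(s)=2\int_0^{2s}\delta\big(\sqrt{br}\big)dr .
\]
This $\omega$ defines the required flat potential. \hfill$\square$

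\head{Remark 3.2.} Consider any necessary condition for an $R$-minimum which is valid for all $C^1$ integrands and is expressed through $\bar L_x,\bar L_{\dot x},E,B$ alone. By Theorem 3.2, for $C^3$ data and on interior subarcs, it follows from \eqref{euler}, \eqref{W} and \eqref{eq}.

\section{Necessary and sufficient conditions on the interval}

We say that the data are \emph{analytic} if $L$ is real analytic and $I$ splits into finitely many closed intervals, on each of which $\bar x$ is the restriction of an analytic function. \emph{Smooth} data are defined in the same way, with $C^\infty$ in place of analytic.

Globally subanalytic sets and functions will be called \emph{definable}. We use the following facts \cite{vdD,DM}.

(S1) Semialgebraic sets, compact subanalytic sets, and restrictions of analytic functions to compact boxes are definable. Anything described by a first-order formula in definable objects is definable. A definable family of nonempty sets has a definable selection.

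(S2) The members of a definable family of subsets of $\R$ are unions of a uniformly bounded number of points and intervals.

(S3) A definable function of one variable is $C^1$ outside a finite set. If it is defined for small $\e>0$, it has a convergent Puiseux expansion at $0+$.

\noindent We also use a consequence of effective quantifier elimination \cite[Chapter 14]{BPR}.

(S4) Let a subset of $\R$ be given by a first-order formula with a fixed number of variables and of real polynomials, the polynomials having degree at most $k\ge2$. Then it has at most $k^A$ components, where $A$ depends only on these fixed numbers.

\head{Theorem 4.1.} The following estimates hold for small $\e>0$.

(i) If the data are analytic, then $D(\e)+\e^2\le C\mu_I(\e)$.

(ii) If the data are smooth, then $D(\e)+\e^2\le C_\gamma\,\e^{-\gamma}\mu_I(\e)$ for every $\gamma>0$.

(iii) If neither the Weierstrass nor the Legendre condition degenerates at $t_0$ or $t_1$, then $\mu_I(\kappa\e)\le C(D(\e)+\e^2)$. Here $L\in C^2$ is enough.

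\head{Proof.} (i) The function $G$ is convex in $(q,P)$. So the pairs at which the minimum $\Gamma(t,\e,M)$ is attained form a compact convex set. Let $(q(t),P(t))$ be its element of least Euclidean norm. By (S1), it is a definable function of $(t,\e,M)$.

Let $\zeta(t)$ be one of its coordinates. By (S2), the set $\{t:\zeta(t)>s\}$ has at most $N$ components, with $N$ independent of $s$, $\e$ and $M$. For any points $\tau_0<\dots<\tau_l$ of $I$,
\[
\sum_j|\zeta(\tau_{j+1})-\zeta(\tau_j)|=\int_{-M}^{M}\sum_j\big|\mathbf 1_{\{\zeta(\tau_{j+1})>s\}}-\mathbf 1_{\{\zeta(\tau_j)>s\}}\big|\,ds\le4NM .
\]
Thus $[q,P]\le CM$. Propositions 2.1 and 2.3 give
\[
D(\e)\le\int_I\Gamma(t,\e,M)\,dt+CM\e^2\qquad\text{for every }M\ge1,
\]
which proves (i).

(ii) We use polynomial approximation in the manner of Yomdin \cite{YC}. Fix $\beta>0$. By Jackson's theorem, on each smooth piece of $\bar x$ the functions $E$ and $B$ can be approximated within $\e^2$, uniformly in $t$ and $\xi\in U$, by polynomials of degree at most $k\le C_\beta\e^{-\beta}$. This changes $G$ by at most $2\e^2$. Choose $(q(t),P(t))$ as in (i), but for the polynomial data. Then
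\[
G(t,\e,q(t),P(t))\le\Gamma(t,\e,M)+4\e^2 .
\]
By (S4) we may take $N\le Ck^A$, where $A$ depends only on $n$. So $[q,P]\le C_\beta\e^{-A\beta}M$. Take $\beta=\gamma/A$ and conclude as in (i).

(iii) By compactness, $E(t,\xi)\ge c|\xi|^2$ on $U$ for $t$ near $t_0$ or $t_1$. Since $|B|\le C|\xi|$, we have $G(t,\e,0,0)\le C\e^2$ there. Hence $\mu_I(\e)\le\mu_{I'}(\e)+C\e^2$ for some $I'\subset(t_0,t_1)$. Apply Proposition 2.4. \hfill$\square$

\head{Theorem 4.2.} Let the data be analytic, with no degeneration at $t_0$ and $t_1$. Then:

(i) $\bar x$ is a minimum up to the second order if and only if \eqref{crit} holds for some $K$;

(ii) there is a rational number $\alpha\in[1,2]$ such that, for small $\e$,
\begin{equation}\label{order}
c\,\e^\alpha\le D(\e)+\e^2\le C\e^\alpha|\ln\e| ;
\end{equation}

(iii) $\alpha$ can be computed by an algorithm if $L$ is polynomial, $\bar x$ is piecewise polynomial, and all coefficients, the division points, $t_0$, $t_1$ and $R$ are rational.

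\head{Proof.} Theorem 4.1 gives \eqref{main}, and (i) follows. For (ii) put
\[
m(\lambda,\e,M)=\operatorname{meas}\{t\in I:\Gamma(t,\e,M)>\lambda\},\qquad
\mu^*(\e)=\inf_{M\ge1}\Big\{M\e^2+\sup_{\lambda>0}\lambda\,m(\lambda,\e,M)\Big\}.
\]
The choice $q=0$, $P=0$ shows that $\Gamma\le C\e$. Hence
\[
\sup_\lambda\lambda m\le\int_I\Gamma\,dt=\int_0^{C\e}m\,d\lambda\le|I|\e^2+\ln(C/\e)\,\sup_\lambda\lambda m .
\]
Thus $\mu^*\le\mu_I\le C|\ln\e|\,\mu^*$ and $\e^2\le\mu^*\le C\e$. By (S2), $m$ is a sum of a bounded number of lengths of intervals with definable ends. So $m$ and $\mu^*$ are definable. By (S3), $\mu^*(\e)\sim c\,\e^\alpha$ with a rational $\alpha\in[1,2]$. Now \eqref{order} follows from \eqref{main}.

In case (iii), cylindrical algebraic decomposition \cite{BPR} produces semialgebraic descriptions of $\Gamma$, $m$ and $\mu^*$. For each rational $\alpha$, the statement that $\e^{-\alpha}\mu^*(\e)$ has a finite positive limit is then decidable. One tests the rational numbers of $[1,2]$ in turn. \hfill$\square$

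\head{Remark 4.1.} If $E$ and $B$ do not depend on $t$, then $\mu_I\le C\mu_{I'}$ for any $I'$ of positive length. In that case the assumption on the ends can be omitted from Theorems 4.1 and 4.2.

\medskip
For a wide class of degenerations the criterion reduces to one inequality, and the penalty $K\|x-\bar x\|^2$ can be replaced by a potential. Let $\co E(t,\cdot)$ be the convex envelope of $E(t,\cdot)$ on $U$. We call $E$ \emph{balanced} at $t$ if, for some $b\in(0,1]$ and $C$,
\begin{equation}\label{bal}
\co E(t,-b\xi)\le CE(t,\xi),\qquad\xi\in U .
\end{equation}
This holds if $E(t,-\xi)\le CE(t,\xi)$. It also holds if $0$ is an interior point of the convex hull of $Z(t)$. For $n=1$ the latter is exactly the degeneration in \eqref{m1}, with $\eta\ne0$.

\head{Theorem 4.3.} Let the data be analytic, and let $E$ be balanced at almost every $t\in I$. The following statements are equivalent:

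(i) there is a finite set $F$ such that, for every $I'\subset I\setminus F$, the subarc $\bar x|_{I'}$ is an $R$-minimum for the integrand $L+K|x-\bar x(t)|^2$ with some $K=K(I')$;

(ii) for all but finitely many $t\in I$ there are a symmetric matrix $P(t)$ and a number $C(t)\ge0$ such that
\begin{equation}\label{loj}
|B(t,\xi)-P(t)\xi|^2\le C(t)\,E(t,\xi),\qquad\xi\in U .
\end{equation}
In particular, (ii) is necessary for an $R$-minimum.

\head{Proof.} Assume (i). Each subarc in (i) is a minimum up to the second order for $L$, so \eqref{nec} holds on its interior subintervals. By Fatou's lemma, $\liminf_{\e\to0}\e^{-2}\Gamma(t,\e,K)<\infty$ for almost every $t$, with $K$ depending on the subinterval. By (S3), $\Gamma(t,\e,K)=O(\e^2)$ for these $t$.

Fix such a $t$ at which \eqref{bal} holds, and omit it from the notation. There are bounded definable functions $q_\e,P_\e$ with
\[
|B(\xi)-P_\e\xi|+q_\e^T\xi\le C\e+\e^{-1}E(\xi),\qquad\xi\in U,\quad0<\e\le\e_0 .
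\]
The affine function $\e q_\e^T\xi-C\e^2$ lies below $E$, and hence below $\co E$. Evaluate it at $-b\xi$ and use \eqref{bal}. This gives $-q_\e^T\xi\le C(\e+\e^{-1}E(\xi))$, and therefore
\begin{equation}\label{noq}
|B(\xi)-P_\e\xi|\le C\big(\e+\e^{-1}E(\xi)\big).
\end{equation}
By (S3), $P_\e=P+\sum_{j=1}^k\e^{r_j}P_j+O(\e)$, where $0<r_1<\dots<r_k<1$ and the sum may be empty. Let $E(\xi)\le\e^2$, and apply \eqref{noq} with $s\e$ in place of $\e$:
\[
\Big|B(\xi)-P\xi-\sum_js^{r_j}\e^{r_j}P_j\xi\Big|\le C\e,\qquad\tfrac12\le s\le1 .
\]
The functions $1,s^{r_1},\dots,s^{r_k}$ are linearly independent on $[\frac12,1]$. So each coefficient is bounded by a constant times $\e$. In particular, $|B(\xi)-P\xi|\le C\e$ whenever $E(\xi)\le\e^2\le\e_0^2$. This proves \eqref{loj} where $E\le\e_0^2$, and elsewhere it follows from boundedness. The set of $t$ for which \eqref{loj} can be satisfied is definable and has full measure. By (S2) its complement is finite.

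Assume (ii). By (S1) and (S3), $P(t)$ and $C(t)$ can be chosen of class $C^1$ outside a finite set $F$. For a variation on $I'\subset I\setminus F$, inequality \eqref{loj} gives
\[
E(t,\dot y)+B^T(t,\dot y)y\ge y^TP(t)\dot y-\tfrac14C(t)|y|^2 .
\]
Moreover, $\int y^TP\dot y\,dt=-\frac12\int y^T\dot Py\,dt$. Statement (i) now follows from \eqref{inc}. \hfill$\square$

\medskip
Finally, consider the optimal control problem
\begin{equation}\label{ocp}
\ell(x(t_0),x(t_1))+\int_IL(t,x,u)\,dt\to\min,\qquad\dot x=f(t,x,u),\quad u\in U .
\end{equation}
Here $U$ is compact, $\ell,L,f\in C^2$, and the controls are measurable. The ends are either both free or both fixed. Let $(\bar x,\bar u)$ be a process, with $\bar u$ piecewise continuous, which satisfies the maximum principle in normal form. Thus, with $H(t,x,u)=L(t,x,u)-p^T(t)f(t,x,u)$, we have $\dot p=H_x(t,\bar x,\bar u)$ and
\[
E(t,u):=H(t,\bar x(t),u)-H(t,\bar x(t),\bar u(t))\ge0 .
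\]
For free ends we also have $p(t_0)=\ell_{x_0}$ and $p(t_1)=-\ell_{x_1}$. Put
\[
B(t,u)=H_x(t,\bar x(t),u)-H_x(t,\bar x(t),\bar u(t)),\qquad g(t,y,u)=f(t,\bar x(t)+y,u)-\dot{\bar x}(t).
\]
Assumptions (A1) and (A2) hold, so $\mu_{I'}$ is defined. Let $D(\e)$ be the largest decrease of the cost over admissible processes with $\|x-\bar x\|\le\e$.

\head{Theorem 4.4.} In problem \eqref{ocp} the following statements hold for small $\e$.

(i) If the ends are free, then $\mu_I(c\e)\le C(D(\e)+\e^2)$.

(ii) Let the ends be fixed, and let $I'=[s_0,s_1]\subset(t_0,t_1)$. Suppose that on each of $[t_0,s_0]$ and $[s_1,t_1]$ the control $\bar u$ stays in a compact subset of the interior of $U$ and the linearized system is controllable. Then $\mu_{I'}(c\e)\le C(D(\e)+\e^2)$.

(iii) Let $L$ and $f$ be analytic, $U$ subanalytic, and $\bar u$ piecewise analytic up to the ends of its pieces. Then $D(\e)+\e^2\le C\mu_I(\e)$. For free ends, parts (i) and (ii) of Theorem 4.2 hold with no assumption about degenerations.

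\head{Proof.} Write $L=H+p^T\dot x$, integrate by parts, and expand in $y=x-\bar x$. The increment of the cost equals
\[
\int_I\big[E(t,u)+B^T(t,u)y\big]dt+O(\|y\|^2).
\]
Extend a solution from the definition of $d_I(\e)$ to all of $I$ by using the control $\bar u$. Its gain does not change, and $\|y\|\le e^{\Lambda|I|}\e$. So $d_I(\e)\le D(C\e)+C\e^2$ when the ends are free, and \eqref{mud} gives (i).

For (ii), extend the solution to $I'$ in the same way. By controllability and the inverse function theorem, its ends can be joined to the prescribed end points by controls with $|u-\bar u|\le C\e$. On the added parts $|y|\le C\e$ and $|B|\le C\e$. Also $E\le C\e^2$ there, because $\bar u(t)$ is an interior minimum point of $E(t,\cdot)$. Hence $d_{I'}(\e)\le D(C\e)+C\e^2$, and \eqref{mud} applies again.

In (iii) the functions $\bar x$ and $p$ are piecewise analytic, so $E$, $B$ and $v$ are definable. The proofs of Theorem 4.1(i) and Theorem 4.2(i),(ii) then apply, with the increment formula above in place of \eqref{inc}. \hfill$\square$

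\section{Discussions and examples}

In the examples $I=[0,1]$, the boundary values are zero, $\bar x=0$ and $R\ge2$. The integrands do not depend on $t$, so Remark 4.1 applies. We repeatedly use the following observation. If $E$ and $B$ take the same values at $\xi$ and $-\xi$, then averaging over these two points in \eqref{G} gives
\begin{equation}\label{even}
\Gamma(t,\e,M)\ge\e|B(\xi)|-E(\xi).
\end{equation}
If $E$ and $B$ are even, $\Gamma$ equals the maximum of the right side, as the choice $q=0$, $P=0$ shows.

\head{Example 5.1.} Let $L=(\dot x_1-\dot x_2^2)^4+x_1\dot x_2^2$. It is shown in \cite[Example 5.2]{MMM} that $\bar x$ is not a minimum. Here $E=(\xi_1-\xi_2^2)^4$ and $B=(\xi_2^2,0)^T$. The choice $q=(-1,0)^T$, $P=0$ gives $\Gamma\le\e^{4/3}$. Inequality \eqref{even} at $\xi=(0,s)^T$ with $s^6=\e/2$ gives $\Gamma\ge c\e^{4/3}$. Hence $D(\e)\asymp\e^{4/3}$.

Similarly, for $n=1$ and $L=\dot x^{2k}+x\dot x^{2l}$ with integers $0<2l<k$, we get $D(\e)\asymp\e^{k/(k-l)}$. So every rational order between $1$ and $2$ occurs.

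\head{Example 5.2.} Let $n=1$ and
\[
L=\dot x^2(\dot x^2-1)^4+x\dot x^2(\dot x^2-1)+Kx^2,\qquad K>0 .
\]
The second variation is positive definite, $Z=\{0,\pm1\}$, and $B=0$ on $Z$. The equality conditions of \cite{MMM} hold, as do \eqref{p1} and \eqref{p2}. The Kelley type inequality \cite[(4.10)]{MMM} holds strictly. Nevertheless
\[
\Gamma=\max_{\xi\in U}\xi^2\big(\e|\xi^2-1|-(\xi^2-1)^4\big)\asymp\e^{4/3}.
\]
So $\bar x$ is not a strong local minimum for any $K$. The equalities must hold approximately near $Z$, with the accuracy required by \eqref{loj}.

\medskip
The last two examples show what changes when $E$ is not balanced.

\head{Example 5.3.} Let $n=1$ and $L=\dot x^2(\dot x-1)^2(\dot x-2)^2+x\dot x^2+x^2$. Put $S(x)=x^2/2$ for $x\ge0$ and $S(x)=x^2$ for $x\le0$. Then
\[
L(x,\xi)-S'(x)\xi=E(\xi)+xw+x^2,
\]
where $w=\xi(\xi-1)$ for $x\ge0$ and $w=\xi(\xi-2)$ for $x<0$. Whenever $xw<0$ we have $E\ge w^2$. So the expression is nonnegative, and $\bar x$ is an absolute minimum.

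However, $B(1)=1$ and $B(2)=4$, so \eqref{loj} fails. Thus the balance assumption cannot be dropped from Theorem 4.3, and the vector $q$ cannot be dropped from \eqref{G} or \eqref{p1}.

\head{Example 5.4.} Let $n=3$ and $L=(\dot x_2-\dot x_3^2)^2+x_1\dot x_3^2$. The choice $q=(0,-1,0)^T$, $P=0$ gives $\Gamma\le\e^2/4$. So $\bar x$ is a minimum up to the second order.

Now put $\gamma=\sqrt\e$. Move with velocity $(-1,\gamma,\sqrt\gamma)$ for time $\e$, then with velocity $(1,\gamma,-\sqrt\gamma)$ for time $\e$, and return linearly to zero at $t=1$. For every fixed $K$ this variation gives
\[
\int_0^1\big(L+K|x|^2\big)dt=-\e^{5/2}+O(\e^3)<0
\]
for small $\e$. Hence the penalty $K\|x-\bar x\|^2$ cannot in general be replaced by a quadratic potential.

\medskip
Three questions are not settled here. The first is a criterion for a quadratic potential when $E$ is not balanced. The second is the effect of degenerations at a fixed end, where we have the upper estimate on $I$ but, in general, the lower estimate only on interior subintervals. The third is exact minimality once \eqref{crit} holds, which depends on $L_{xx}$ through conditions of Kelley and Jacobi type.

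\end{document}
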